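# The Square-Root Law: Near-Optimal Diffusion Denoising of Scale-Free Images with Log-Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical attention accelerates diffusion transformers by pooling distant tokens. It is not known which image distributions allow this without loss, or how quickly the pooled blocks may grow. We study all distributions that obey two laws from statistical physics: a sub-Gaussian inverse-square law and an area law for mutual information. For $N$ pixels, one fixed mean-pooled pattern with $O(N\log N)$ query–key pairs and an unrestricted readout comes within any fixed $\varepsilon$ of the Bayes loss per pixel in every octave of noise. Only $O(N)$ pairs are active at each noise level. We assume no Gaussianity, log-concavity, stationarity or decay of correlations. The side of a block grows as the **square root** of its distance, and no larger exponent works at subpolynomial depth and width. In particular, the linear growth used by Scale-Free Attention requires summaries of about $\sqrt N$ bits, and this bound is tight. Linear growth does suffice for the critical Ising model, which we prove can be denoised from a bounded number of block means.

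## 1 Introduction

High-resolution diffusion models spend much of their computation on attention. The question behind every efficient replacement is whether a subquadratic set of interactions can denoise images as well as the full set.

Scale-Free Attention (SFA; Huang, You and Chen, 2026) gives empirical evidence that it can. Motivated by the inverse-square spectrum of natural images (Ruderman and Bialek, 1994), SFA represents the image at distance $r$ by blocks of side proportional to $r$. Its theory compares two attention outputs for fixed queries and keys. It does not say whether the pooled interactions retain the information needed for denoising. Existing results on that question rely on Gaussian models, log-concavity or an assumed decay of correlations.

We derive the pattern from the information in the image. When the noise hides all detail below scale $s$, a square of side $r$ has about $(r/s)^2$ resolved degrees of freedom. Under an area law, it shares $O(r)$ nats with its surroundings. Context can therefore matter up to distance $r\approx s^2$ and no further. Three theorems develop this calculation.

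**A universal pattern.** Blocks of side $\sqrt r$ at distance $r$ nearly attain the Bayes loss, and hence the loss of any full-attention network, for every distribution obeying the two laws (Theorem 4.1).

**A sharp exponent.** For each faster growth rate, up to linear growth, we determine how large the block summaries must be (Theorem 4.2). For images, the square root is the only power law that is both universal with small summaries and near-linear in size. For video, none is both.

**Linear growth at criticality.** For the critical Ising model, a widened SFA hierarchy captures all but an $\varepsilon$ fraction of the recoverable signal at every scale (Theorem 4.3).

## 2 Related Work

**Hierarchical attention.** H-Transformer-1D (Zhu and Soricut, 2021), Fast Multipole Attention (Kang et al., 2023) and SFA make block side proportional to distance. Our rule makes block *volume* proportional to distance. The two rules agree only in one dimension.

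**Local denoisers.** Gottwald et al. (2025) prove locality for strongly log-concave graphical models. Their radius grows with the condition number, which is of order $N$ for an inverse-square field. Wei et al. (2026) and Kang, Chen and Cheng (2026) treat Gaussian fields. Hu et al. (2025) obtain total-variation guarantees by assuming a finite Markov length along the diffusion, and identify phase transitions where this fails. We use the weaker criterion of loss per dimension, and our bound holds across such transitions.

**Multiscale generation.** Guth et al. (2022) prove resolution-independent step counts for Gaussian power-law fields. Karimian et al. (2026) prove sharp truncation bounds for Gaussian data. Jing et al. (2022) choose when to downsample by measuring a Fisher divergence on data. We bound the cost of downsampling from the tails of the image alone.

**Borrowed tools.** The area law for Gibbs states is due to Wolf et al. (2008). Log-Sobolev inequalities were used for dimension reduction by Zahm et al. (2022). Lemma A.2 is a standard transport–entropy argument (Bobkov and Götze, 1999). Our pair count parallels nested dissection (George, 1973), and our lower bound is a cut argument in the tradition of Thompson (1979).

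## 3 The Square-Root Hierarchy

An image is a random vector $X$ indexed by $\{1,\dots,L\}^D$, with $L=2^n$ and $N=L^D$. Pictures have $D=2$ and videos have $D=3$. A level-$j$ block is a dyadic cube of side $2^j$, containing $m_j=2^{Dj}$ pixels. The projection $\Pi_j$ replaces each pixel by its level-$j$ block mean. The Haar detail projections are $\Delta_j=\Pi_j-\Pi_{j+1}$ for $j<n$, and $\Delta_n=\Pi_n$. Positive constants $c,C$ depend at most on $D$.

We write the diffusion as $Y_t=tX+Z_t$, where $Z$ is an independent standard Brownian motion. Thus $Y_t/t$ is the image plus noise of variance $1/t$. The Bayes denoiser is $\mu_t=\mathbb E[X\mid Y_t]$, and the excess loss of a denoiser $f_t$ is

$$
\mathcal E_t=\mathbb E\|X-f_t(Y_t)\|^2-\mathbb E\|X-\mu_t\|^2=\mathbb E\|f_t(Y_t)-\mu_t\|^2 .
$$

### 3.1 Two laws for images

**(P) Power law.** For every $j$ and every $v$ in the range of $\Delta_j$,

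$$\mathbb E\,e^{\langle v,X\rangle}\le e^{m_j\|v\|^2/2}.$$

For $D=2$, a Haar coefficient at scale $s$ has variance at most $s^2$, as under an inverse-square spectrum. Each scale contributes at most unit variance per pixel. The constant in the exponent only fixes the unit of contrast.

**(A) Area law.** For every block $A$ of side $r<L$, with pixel mean $\bar X_A$,

$$I(X_A-\bar X_A;\,X_{A^c})\le a\,r^{D-1}.$$

Every pixelwise function of a $q$-state nearest-neighbor Markov field satisfies (A) with $a=2D\ln q$, because the outermost layer of $A$ separates its interior from its complement. Appendix A.6 verifies both laws for integer-valued gradient priors built from Gaussian scale mixtures. It also gives a heavy-tailed alternative to (P).

### 3.2 Pooled queries and growing windows

Fix a level $j$ and a power of two $R\in[2^j,L]$. Call the blocks of side $R$ *windows*. On each window $A$, define

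$$
(f_t^{j,R})_A=\mathbb E\big[(\Pi_jX)_A\mid(\Pi_jY_t)_A\big]. \tag{1}
$$

Each level-$j$ block acts as one query. It reads the level-$j$ means in its window and outputs one number. Among all denoisers with this pattern, (1) minimizes the population training loss.

The **square-root hierarchy** has two parameters, $\delta\in(0,1)$ and a power of two $K$. Divide $(0,1]$ into octaves $(T/2,T]$ with $T=1,\frac12,\frac14,\dots$. In each octave, use the largest $j\le n$ with $m_jT\le\delta$, or $j=0$ if there is none. For $t>1$, use $j=0$. In all cases take

$$R=\min(L,\,Km_j). \tag{2}$$

### 3.3 Linear evaluations and a log-linear pattern

For $D\ge2$, the number of query–key pairs at level $j$ is

$$\frac N{m_j}\cdot\frac{R^D}{m_j}\le K^2N^{2-2/D}.$$

For images this is $K^2N$ pairs per evaluation, and $K^2N(n+1)$ pairs over all levels. Pooling costs $O(N)$.

### 3.4 Competing hierarchies

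Let $\theta,K\ge1$. A **$(\theta,K,H,w)$-network** has one unit for each dyadic block. All units know $t$ and their own position, and each pixel knows its entry of $Y_t$.

In each of $H$ rounds, every unit publishes a $w$-bit message, computed arbitrarily from what it knows. A message from a block of side $s$ is read by all units within distance $Ks^\theta$. Here distance is the smallest $\ell_\infty$ distance between pixels of the two blocks. Finally, each pixel outputs an arbitrary function of what it knows.

A pixel-level SFA transformer with $h$ layers is such a network, with $\theta=1$, $K=8$ and $H=2h$. Its $w$ is the total bit length of a token's keys and values. The model also permits learned pooling and arbitrary feed-forward blocks.

## 4 Optimality and Scale Structure

**Sufficiency under the two laws.** The pattern in the first theorem depends on the distribution only through $a$.

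**Theorem 4.1.** *For every $a\ge0$ and $\varepsilon\in(0,\frac12)$, there are $\delta$ and $K\le C(1+a)\varepsilon^{-2}\ln^2(1/\varepsilon)$ with the following property. For every $L$ and every $X$ satisfying (P) and (A), the square-root hierarchy has*

$$
\int_0^T\mathcal E_t\,dt\le\varepsilon N\ln(1+T)\qquad\text{for all }T>0. \tag{3}
$$

In particular, the excess loss per pixel, averaged over any octave $(T/2,T]$, is at most $2\varepsilon$. This is small compared with the variance allowed to a single scale, however many scales the image has.

The bound also controls the likelihood of the sampler $d\widehat Y_t=f_t(\widehat Y_t)\,dt+dZ_t$, started at zero. The standard Girsanov bound (Chen et al., 2023) gives

$$
D_{\rm KL}\big(\operatorname{Law}Y_T\,\|\,\operatorname{Law}\widehat Y_T\big)\le\frac12\int_0^T\mathcal E_t\,dt\le\frac\varepsilon2N\ln(1+T).
$$

At time $T\le1$, about $NT$ blocks are resolved. The error is therefore $O(\varepsilon)$ nats per resolved block, at every scale simultaneously.

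**Necessity of the exponent.** The next theorem applies to deep networks with arbitrary learned summaries.

**Theorem 4.2.** *Let $D\ge2$ and $1\le\theta\le D$.*

*(i) Suppose $L^{1/D}$ is a power of two and at least $4$. There is a two-valued image $X$, a pixelwise function of a four-state nearest-neighbor Markov field, that satisfies (P) and (A) with $a=\ln2$ and has the following property. For every $t\in[1/L,2/L]$, any $(\theta,K,H,w)$-network with $\mathcal E_t\le cN$ satisfies*

$$wH(HK)^{D/\theta}\ge cL^{D/\theta-1}. \tag{4}$$

*(ii) The denoiser of Theorem 4.1 can be computed with exponent $\theta$, the same $K$, three rounds, and messages of at most $2^DL^{D/\theta-1}$ real numbers. If $t$ and the pixel values are polynomially bounded in $N$, then $O(\log N)$ bits per number suffice, up to an added loss of $1/N$.*

For SFA, (4) reads $wH^3\ge c\sqrt N$. At polylogarithmic depth, summaries of $\sqrt N$ bits are thus necessary and sufficient for $\theta=1$, up to logarithmic factors.

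If $K$, $H$ and $w$ are all $N^{o(1)}$, universality requires $\theta\ge D$. On the other hand, for fixed $K$, the number of same-level pairs within range has order

$$\sum_{s=1,2,4,\dots,L}\frac N{s^D}\min(s^{\theta-1},L/s)^D .$$

This is $\Theta(N)$ for $\theta<2$, $\Theta(N\log N)$ for $\theta=2$, and $\Theta(N^{2-2/\theta})$ for $\theta>2$. **For images, $\theta=2$ is the only exponent that is both universal and near-linear.** For video, the smallest universal hierarchy of this kind has $\Theta(N^{4/3})$ pairs.

**Linear growth at the critical point.** The hard image in Theorem 4.2 is spatially inhomogeneous. The basic homogeneous critical system behaves better, although its score has long-range response (Xi, 2026). Its recoverable signal vanishes at high noise, so we measure the error relative to that signal.

**Theorem 4.3.** *Let $X$ be the critical Ising model on $\mathbb Z^2$, restricted to the grid. For each $\varepsilon\in(0,\frac12)$ there is $K\le C\varepsilon^{-8}$ with the following property. For every $L$ and $T\in[L^{-7/4},1]$, some level $j$, with $R=\min(L,K2^j)$, gives a denoiser (1) satisfying*

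$$
\int_{T/2}^T\mathcal E_t\,dt\le\varepsilon\int_{T/2}^T\mathbb E\|\mu_t\|^2\,dt .
$$

*In contrast, for $t\in[T/2,T]$, a denoiser with receptive radius $r\ge1$ improves on the zero prediction by at most $C(rT^{4/7})^{3/2}\,\mathbb E\|\mu_t\|^2$.*

Each readout here has at most $K^2$ inputs, independently of resolution and noise. A fixed local window recovers a vanishing fraction of the signal as the noise grows.

## 5 Discussion and Limitations

The theorems identify which interactions a denoiser needs. They do not bound the arithmetic in the readout or the data needed to learn it. For Gaussian data the readout is linear, so the pair count is also the arithmetic cost. In general it is a nonlinear function of a growing window.

Bound (3) concerns training loss and likelihood per dimension. It does not imply closeness in total variation, and it allows a sampler to miss a few global constraints. We have not tested the two laws on photographs.

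The lower bound concerns patterns fixed by distance, and leaves content-dependent selection open. It is consistent with the SFA experiments, whose summaries already exceed $\sqrt N$ bits.

## 6 Conclusion

The power law determines how coarsely a noisy image can be pooled, and the area law determines how far its context extends. Together they give near-optimal denoising with $O(N\log N)$ interactions. The resulting design rule is that a block at distance $r$ should contain on the order of $r$ pixels.

## A Theoretical Details

**Organization of the analysis.** Appendices A.1 and A.2 bound the costs of pooling and of cutting the image into windows. Appendices A.3–A.5 prove the three theorems. Appendix A.6 treats examples and heavy tails.

**Notation and standard facts.** Write $\operatorname{mmse}(U\mid W)=\mathbb E\|U-\mathbb E[U\mid W]\|^2$. Let $X$ have finite second moments, let $P$ be an orthogonal projection, and let $(X,W)$ be independent of $PZ$. The I-MMSE identity (Guo et al., 2005) states that

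$$
\int_0^T\operatorname{mmse}(PX\mid PY_t,W)\,dt=2I(X;PY_T\mid W). \tag{5}
$$

For $\gamma=\mathcal N(0,T\,\mathrm{Id})$ and a probability measure $\nu=h\gamma$, the Gaussian log-Sobolev inequality (Gross, 1975) states that

$$
2D_{\rm KL}(\nu\|\gamma)\le T\,\mathbb E_\nu\|\nabla\ln h\|^2. \tag{6}
$$

### A.1 The cost of pooling

Let $\ell_t(P)=\mathbb E\|X-\mathbb E[PX\mid PY_t]\|^2$, so that $\ell_t(\Pi_0)$ is the Bayes loss. The first lemma shows that directions nearly absent from a denoiser's output can also be removed from its input.

**Lemma A.1.** *Let $X$ have finite second moments. Let $P$ and $\Delta$ project orthogonally onto orthogonal subspaces, and put $Q=P+\Delta$. Then*

$$\int_0^T[\ell_t(P)-\ell_t(Q)]\,dt\le T\,\mathbb E\|\mathbb E[\Delta X\mid QY_T]\|^2 .$$

*Proof.* Put $U=\Delta X$. By orthogonality, the integrand equals

$$\mathbb E\|U\|^2+\operatorname{mmse}(PX\mid PY_t)-\operatorname{mmse}(QX\mid QY_t).$$

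By (5) and the chain rule, its integral is $T\,\mathbb E\|U\|^2-2I(X;\Delta Y_T\mid PY_T)$.

Let $\gamma=\mathcal N(0,T\,\mathrm{Id})$ on the range of $\Delta$, and let $\nu$ be the law of $\Delta Y_T$ given $PY_T$. If $X$ is also given, that law becomes $\mathcal N(TU,T\,\mathrm{Id})$, whose divergence from $\gamma$ is $T\|U\|^2/2$. Hence

$$I(X;\Delta Y_T\mid PY_T)=\tfrac T2\,\mathbb E\|U\|^2-\mathbb E\,D_{\rm KL}(\nu\|\gamma),$$

and the integral equals $2\,\mathbb E\,D_{\rm KL}(\nu\|\gamma)$.

The density of $\nu$ relative to $\gamma$ is $h(y)=\mathbb E[e^{\langle y,U\rangle-T\|U\|^2/2}\mid PY_T]$. Bayes' formula gives $\nabla\ln h(\Delta Y_T)=\mathbb E[U\mid QY_T]$. Now apply (6). ∎

**Lemma A.2.** *Let $U$ be a function of $X$ with $\mathbb Ee^{\langle v,U\rangle}\le e^{\lambda\|v\|^2/2}$ for all $v$. Then every random variable $W$ satisfies*

$$\mathbb E\|\mathbb E[U\mid W]\|^2\le2\lambda I(X;W).$$

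*Proof.* The variational formula for relative entropy gives

$$\langle v,\mathbb E[U\mid W]\rangle\le D_{\rm KL}\big(\operatorname{Law}(X\mid W)\,\|\operatorname{Law}X\big)+\lambda\|v\|^2/2 .$$

Take $v=\mathbb E[U\mid W]/\lambda$ and average over $W$. ∎

Set $F_j=I(X;\Pi_jY_T)$ and $\delta_j=m_jT$. The range of $\Delta_i$ has dimension at most $N/m_i$. Under (P), each orthonormal coordinate in it has variance at most $m_i$. The Gaussian capacity bound therefore gives

$$2F_j\le\sum_{i\ge j}\frac N{m_i}\ln(1+\delta_i)=NT\sum_{i\ge j}\frac{\ln(1+\delta_i)}{\delta_i}.$$

We use two consequences:

$$2F_j\le NT\big(5+\log_2(1/\delta_j)\big)\quad\text{if }\delta_j\le1, \tag{7}$$

$$2F_j\le\frac{2N}{m_j}\ln(2+2\delta_j)\quad\text{for all }j. \tag{8}$$

For (7), at most $1+\log_2(1/\delta_j)$ indices have $\delta_i\le1$, and each contributes at most one to the last sum. Since $\ln(1+x)\le\sqrt x$, the others contribute at most $\sum_{k\ge0}2^{-k/2}<4$. For (8), use $\ln(1+2^{Dk}x)\le\ln(1+x)+Dk\ln2$ and sum the series.

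**Proposition A.3.** *Under (P), if $m_jT\le\delta\le1$, then*

$$\int_0^T[\ell_t(\Pi_j)-\ell_t(\Pi_0)]\,dt\le NT\,\delta\big(7+\log_2(1/\delta)\big).$$

*Proof.* For $i<j$, Lemmas A.1 and A.2 together with (7) give

$$\int_0^T[\ell_t(\Pi_{i+1})-\ell_t(\Pi_i)]\,dt\le2Tm_iF_i\le NT\,\delta_i\big(5+\log_2(1/\delta_i)\big).$$

The function $x(5+\log_2(1/x))$ increases on $(0,1]$, and $\delta_{j-k}\le2^{-k}\delta$. Sum over $k\ge1$, using $\sum2^{-k}=1$ and $\sum k2^{-k}=2$. ∎

### A.2 The cost of windows

**Proposition A.4.** *Let $X$ have finite second moments and satisfy (A). If $2^j\le R=2^k<L$ and $0<T_0<T$, then*

$$
\int_{T_0}^T\Big[\mathbb E\|X-f_t^{j,R}\|^2-\ell_t(\Pi_j)\Big]dt\le\frac{2aN}R+\frac N{R^D}\Big[\ln\frac T{T_0}+2\ln(2+2R^DT)\Big],
$$

*provided (8) holds.*

*Proof.* Let $Q=\Pi_j-\Pi_k$, let $Q_A$ be its restriction to the window $A$, and put $M=\Pi_kY_T$. Both losses contain the term $\mathbb E\|X-\Pi_jX\|^2$, which cancels.

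Within $A$, one may estimate $Q_AX$ from $Q_AY_t$, and estimate the window mean by the mean of $Y_t/t$. The latter contributes squared error $1/t$ per window. Since (1) is optimal, the rest of its loss is at most

$$\sum_A\operatorname{mmse}(Q_AX\mid Q_AY_t)+\frac N{R^Dt}.$$

For $t\le T$, the variable $\Pi_kY_t$ equals $(t/T)M$ plus independent noise. The rest of $\ell_t(\Pi_j)$ is therefore at least $\operatorname{mmse}(QX\mid QY_t,M)$.

The term $N/(R^Dt)$ integrates to $(N/R^D)\ln(T/T_0)$. The difference of the mmse terms is nonnegative, so we may extend its integral to $[0,T]$. By (5), that integral is

$$2\sum_AI(X;Q_AY_T)-2I(X;QY_T\mid M).$$

Order the windows. The variables $Q_AY_T$ and $M$ are conditionally independent given $X$, so the chain rule rewrites this expression as

$$2\sum_AI\big(Q_AY_T;(Q_{A'}Y_T)_{A'<A}\big)+2I(QY_T;M).$$

The vector $Q_AX$ is a function of $X_A-\bar X_A$. By data processing and (A), each of the $N/R^D$ summands is at most $aR^{D-1}$. Finally, $I(QY_T;M)\le I(X;M)=F_k$, which is bounded by (8). ∎

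### A.3 Proof of Theorem 4.1

Choose $\delta=c\varepsilon/\ln(1/\varepsilon)$, with $c$ small enough that $\delta(7+\log_2(1/\delta))\le\varepsilon/32$. Set $\kappa=C(1+a)\varepsilon^{-1}\ln(1/\varepsilon)$, and let $K$ be the least power of two exceeding $2^D\kappa/\delta$.

The excess loss is the sum of the integrands in Propositions A.3 and A.4. The first vanishes if $j=0$, and the second vanishes if $R=L$.

Consider an octave $(T/2,T]$ of the schedule. Pooling costs at most $\varepsilon NT/32$. If $R<L$, then $j<n$, so the choice of $j$ gives $m_jT>\delta/2^D$. Consequently $R^DT\ge RT=Km_jT\ge\kappa$. Proposition A.4 bounds the window cost by

$$NT\cdot\frac{2a+\ln2+2\ln(2+2\kappa)}\kappa\le\frac{\varepsilon NT}{32},$$

once the constant in $\kappa$ is large enough.

For any $T\le1$, the upper endpoints of the octaves meeting $(0,T]$ sum to at most $4T$. Hence

$$\int_0^T\mathcal E_t\,dt\le\frac{\varepsilon NT}4\le\frac\varepsilon2N\ln(1+T).$$

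For $T>1$, there is no pooling on $(1,T]$. Proposition A.4 gives

$$\int_1^T\mathcal E_t\,dt\le N\left[\frac{2a}K+\frac{3\ln(1+T)+2\ln(2K^D)}{K^D}\right]\le\frac\varepsilon2N\ln(1+T),$$

because $K\ge\kappa$ and $\ln(1+T)\ge\ln2$. Adding the two bounds proves (3). ∎

### A.4 Proof of Theorem 4.2

**The image.** Divide the grid into cells of side $\sigma=L^{1/D}$, each containing $L$ pixels. Give the cells in the left half independent fair signs $S_B$. Give each cell in the right half the sign of its mirror image under reflection of the first coordinate. Set $X=S_B/\sqrt2$ on cell $B$.

Write $v(B)$ for the sum of $v$ over $B$, and $B^*$ for the mirror cell. Then

$$\ln\mathbb Ee^{\langle v,X\rangle}\le\frac14\sum_{B\text{ left}}\big(v(B)+v(B^*)\big)^2\le\frac L2\|v\|^2 .$$

This proves (P) when $m_j\ge L$. When $m_j<L$, we have $\Delta_jX=0$.

The image is constant on blocks of side $r\le\sigma$. A larger block contains $r^D/L\le r^{D-1}$ cells. This proves (A) with $a=\ln2$.

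For the Markov representation, give each pixel a *cell spin* and a *track spin*. Require neighboring cell spins to agree within each cell. Require track spins to agree along each pixel line in the first direction. A line of cells contains $\sigma^{D-1}$ cells and $\sigma^{D-1}$ pixel lines, so each mirror pair can be assigned its own pixel line. At one pixel of that line in each of the two cells, require the two spins to agree. Under the uniform measure on configurations obeying these local constraints, the cell spins have the required law.

**Few bits travel far.** Put $s_*=(L/(8HK))^{1/\theta}$. If $s_*<1$, then $HK>L/8$ and (4) holds. Otherwise, call a unit *large* if its side exceeds $s_*$, and *small* if not.

There are at most $2N/s_*^D$ large units. The list $M$ of all their messages therefore has at most

$$b=2wHN\,(8HK/L)^{D/\theta}$$

bits. By induction, the knowledge of a small unit after $h$ rounds is determined by $M$ and the inputs within distance $h(Ks_*^\theta+s_*)$. For $h\le H$, this distance is at most $L/4$. Every output in the leftmost quarter is thus a function of $M$ and the left-half observation $Y^-$.

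**Few bits help little.** Let $\psi(u)$ be the mmse of a fair sign in Gaussian noise at signal-to-noise ratio $u$. It is continuous and strictly decreasing. One cell supplies the ratio $u=tL/2\in[\frac12,1]$. The mmse of $S_B$ is therefore $\psi(u)$ given $Y^-$, and $\psi(2u)$ given $Y_t$. Put

$$g=\min_{1/2\le u\le1}[\psi(u)-\psi(2u)]>0 .$$

The left signs are independent given $Y^-$. Pinsker's inequality and the chain rule yield

$$\sum_{B\text{ left}}\mathbb E\big(\mathbb E[S_B\mid Y^-,M]-\mathbb E[S_B\mid Y^-]\big)^2\le2\sum_{B\text{ left}}I(S_B;M\mid Y^-)\le2b\ln2 .$$

The left side is the total reduction in mmse due to $M$. Each sign has weight $L/2$ in the loss on its cell, and every pixel has nonnegative excess loss. Summing over the leftmost quarter gives

$$\mathcal E_t\ge\frac{gN}8-bL\ln2 .$$

If $\mathcal E_t\le gN/16$, then $b\ge cN/L$, which is (4).

**The matching construction.** Take $j$ and $R$ from the schedule. Let $s'$ be the least power of two with $s'\ge2^j$ and $K(s')^\theta\ge R$. The three rounds are as follows.

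1. Pixels publish their inputs.
2. Each block of side $s'$ publishes the level-$j$ means inside it. Every level-$j$ block then knows all the means in its window.
3. Each level-$j$ block publishes its value of (1), which its pixels output.

If $s'=2^j$, every message is one number. Otherwise $s'<2(R/K)^{1/\theta}$. Since $m_j\ge R/K$, a message then has at most

$$(s')^D/m_j\le2^D(R/K)^{D/\theta-1}\le2^DL^{D/\theta-1}$$

numbers.

In orthonormal coordinates, the Jacobian of (1) is a posterior covariance matrix. For polynomially bounded pixels, (1) is therefore bounded and Lipschitz with constants $N^{O(1)}$. Clip all numbers at a sufficiently large power of $N$, and round them to a sufficiently small one. By the Gaussian tail bound, this changes the loss by at most $1/N$. ∎

### A.5 Proof of Theorem 4.3

We use the following published facts.

**(I1)** Consider a finite ferromagnetic Ising model in an arbitrary external field. Each spin mean is increasing in the boundary condition, and covariances are nonnegative (FKG). The difference between a spin's means under plus and minus boundary conditions is at most its zero-field value. Each covariance is at most the zero-field, free-boundary two-point function (Ding, Song and Sun, 2023, Theorem 1.1 and Corollary 1.3).

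**(I2)** At criticality, $\mathbb E X_xX_y\asymp(1+|x-y|)^{-1/4}$ (McCoy and Wu, 1973). By Griffiths' inequality, the upper bound also holds in finite domains with free boundary.

**(I3)** In the critical FK-Ising model, rectangles of bounded aspect ratio are crossed with probability at least $c$. The center of a box of radius $r$ is connected to its boundary with probability at most $Cr^{-1/8}$. In a half-box of radius $r$ with a free bottom side, the midpoint of that side is connected to the other sides with probability $\asymp r^{-1/2}$. These bounds are uniform in the remaining boundary conditions (Duminil-Copin, Hongler and Nolin, 2011, Theorem 1 and Section 5).

Conditioning on $Y_t$ adds the external field $Y_t$ to the Ising measure. Put $\xi=T^{-4/7}\in[1,L]$, and let $s=2^j\le\xi$.

**Step 1: a free wall.** Consider the half-box of radius $\rho$, with free bottom and plus spins on the other sides. We claim that a site at height less than $s$ above the midpoint has magnetization at most

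$$Cs^{3/8}\rho^{-1/2},\qquad\text{for }\rho\ge8s. \tag{9}$$

Let its height be $d-1$. Its magnetization is the FK probability of a connection to the wired sides. Let $E$ be the event that the half-box of radius $2d$ is connected to those sides.

Suppose that $E$ holds, that an open half-circuit lies between radii $2d$ and $4d$, and that the midpoint is connected to radius $4d$. Then the midpoint is connected to the wired sides. FKG and (I3) therefore give $cd^{-1/2}\,\mathbb P(E)\le C\rho^{-1/2}$.

Given the edges outside radius $2d$, the site is connected to that radius with probability at most $Cd^{-1/8}$. Multiplying the two bounds and using $d\le s$ proves (9).

**Step 2: boundary conditions act smoothly.** Let $x\ne y$ lie in one row or column, at distance less than $s$. Let $\Gamma\subset\mathbb Z^2$ be the rectangle formed by two half-boxes of radius $\rho$ on either side of their perpendicular bisector, together with any sites on the bisector between them. Center the half-boxes on the line through $x$ and $y$. Let $\eta$ denote the spins outside $\Gamma$.

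If the bisector passes between sites, subdivide each edge that it crosses by an auxiliary spin. Replacing the coupling $\beta$ by two couplings $\beta'$ with $\tanh^2\beta'=\tanh\beta$ preserves the law of the original spins.

Condition on $\eta$ and on the spins of the bisector. After reflection, the two halves are the same Ising system with the same field from the bisector. They differ only in their outer boundary conditions. By (I1), the means at $x$ and $y$ differ by at most twice the magnetization in Step 1. Averaging over the bisector gives

$$|\mathbb E[X_x-X_y\mid\eta]|\le Cs^{3/8}\rho^{-1/2}. \tag{10}$$

**Step 3: nearby observations act weakly.** The filtering equation and Itô's isometry give

$$
\mathbb E\big(\mathbb E[X_x\mid\eta,Y_T]-\mathbb E[X_x\mid\eta]\big)^2=\int_0^T\mathbb E\sum_z\operatorname{Cov}(X_x,X_z\mid\eta,Y_t)^2\,dt\le CT\rho^{3/2}. \tag{11}
$$

The sum runs over observed sites in $\Gamma$, and the inequality follows from (I1) and (I2). The same bound holds at $y$.

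Choose $\rho=\lceil8\sqrt{s\xi}\rceil$. Jensen's inequality, (10) and (11) give

$$
\mathbb E(\mu_{T,x}-\mu_{T,y})^2\le\mathbb E\big(\mathbb E[X_x-X_y\mid\eta,Y_T]\big)^2\le C\big(s^{3/4}\rho^{-1}+T\rho^{3/2}\big)\le C\xi^{-1/4}(s/\xi)^{1/4}.
$$

Any two sites of a level-$j$ block are joined by one row move and one column move. Hence

$$\mathbb E\|\mu_T-\Pi_j\mu_T\|^2\le CN\xi^{-1/4}(s/\xi)^{1/4}. \tag{12}$$

**Step 4: windows and pooling.** Let $x$ lie in a window $A$, at distance $d$ from $\mathbb Z^2\setminus A$. Both $\mu_{t,x}$ and $(f_t^{0,R})_x$ lie between the means of $X_x$ in $A$ with field $Y_t$ and with minus or plus boundary. By (I1) and (I3), they differ by at most $Cd^{-1/8}$. Summing squares shows that $f_t^{0,R}$ has excess loss at most $CNR^{-1/4}$.

Now apply Lemma A.1 inside each window, with $P=\Pi_j$ and $Q=\mathrm{Id}$. Since $(f_T^{0,R})_A=\mathbb E[(\mu_T)_A\mid(Y_T)_A]$, Jensen's inequality bounds the total pooling cost by $T$ times (12). Therefore $f^{j,R}$ satisfies

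$$\int_{T/2}^T\mathcal E_t\,dt\le CNT\xi^{-1/4}\Big[(s/\xi)^{1/4}\,\mathbf 1_{s>1}+(\xi/R)^{1/4}\,\mathbf 1_{R<L}\Big]. \tag{13}$$

**Step 5: the signal.** Tile the grid by blocks with side in $(\xi/2,\xi]$. There are at least $N/\xi^2$ of them. By (I2), the normalized sum $|B|^{-1/2}\sum_{x\in B}X_x$ on each block has variance $\lambda\ge c\xi^{7/4}$. For $t\ge T/2$, its best linear estimate from the corresponding sum of $Y_t$ explains variance $t\lambda^2/(1+t\lambda)\ge c\xi^{7/4}$. The Bayes estimate explains at least as much, so

$$\mathbb E\|\mu_t\|^2\ge cN\xi^{-1/4}. \tag{14}$$

Let $s$ be the largest power of two not exceeding $\max(1,c\varepsilon^4\xi)$, and let $K$ be a power of two of size $C\varepsilon^{-8}$. With $c$ small and then $C$ large, (13) and (14) prove the first assertion.

For the second, use (11) without $\eta$, observing only the sites within distance $r$ of $x$. The covariance bound passes to infinite volume as a limit of free-boundary measures. These observations explain variance at most $CTr^{3/2}$ per pixel. Dividing by (14) gives the fraction $C(r/\xi)^{3/2}$. ∎

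### A.6 Examples and heavy tails

**Gradient priors.** Let $D=2$, and let $X$ be integer-valued and zero outside the grid, with

$$\mathbb P(X=x)\propto\prod_e\int e^{-\lambda(\nabla_ex)^2/2}\,\nu_e(d\lambda).$$

The product runs over edges touching the grid, and the $\nu_e$ are arbitrary probability measures on $[\tau^{-2},\infty)$. These potentials need not be convex or homogeneous. We show that $X/\tau$ satisfies both laws.

Given the mixing variables, $X$ is a centered lattice Gaussian. By Poisson summation, a shifted Gaussian lattice sum is largest at zero shift. Completing the square therefore gives $\mathbb Ee^{\langle v,X\rangle}\le e^{\tau^2\langle v,Gv\rangle/2}$, where $G$ is the inverse Dirichlet Laplacian.

For $j<n$, a vector $v$ in the range of $\Delta_j$ has mean zero on blocks of side $2^{j+1}$. These blocks have Neumann spectral gap at least $4^{-j}$, so $\langle v,Gv\rangle\le m_j\|v\|^2$. For $j=n$, the same bound follows from $\|G\|\le L^2$. This proves (P).

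Each edge increment is an integer with variance at most $\tau^2$, so its entropy is at most $h=\frac12\ln(2\pi e(\tau^2+\frac1{12}))$. Given the at most $4r$ increments along the outermost ring of $A$, the vector $X_A-\bar X_A$ is independent of $X_{A^c}$. This proves (A) with $a=4h$.

**Heavy tails.** Fix $p>2$. Suppose that, within each level, the orthonormal Haar coefficients have independent fair signs given their magnitudes. Suppose also that each level-$j$ coefficient has $p$th absolute moment at most $m_j^{p/2}$. The magnitudes may be arbitrarily dependent. Then Theorem 4.1 holds with this assumption in place of (P), and with $K\le(1+a)\varepsilon^{-C_p}$.

To see this, note that (7) and (8) use only second moments. Split the level-$i$ coefficients at magnitude $\lambda\sqrt{m_i}$. The small part satisfies the hypothesis of Lemma A.2 with constant $\lambda^2m_i$. The large part has expected squared norm at most $N\lambda^{2-p}$. Hence

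$$\mathbb E\|\mathbb E[\Delta_iX\mid\Pi_iY_T]\|^2\le\inf_{\lambda>0}\big(4\lambda^2m_iF_i+2N\lambda^{2-p}\big)\le6N(m_iF_i/N)^{1-2/p}.$$

The bound of Proposition A.3 becomes $C_pNT[\delta(5+\log_2(1/\delta))]^{1-2/p}$. Appendix A.3 then applies with a polynomially smaller $\delta$.

**Second moments alone do not justify pooling.** Let $D=2$, and let $X$ be a uniformly random Walsh function times a fair sign. Its covariance is the identity, so it meets the variance bounds implied by (P). Its restriction to a block of side $r$ has entropy $\ln(2r^2)$, so it satisfies (A). Correlating $Y_t$ with the $N$ orthogonal Walsh functions recovers $X$ with high probability once $tN\gg\ln N$. However, $\Pi_1X=0$ with probability $3/4$, so every denoiser that is constant on $2\times2$ blocks has loss at least $3N/4$.
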